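# On the Number of Nodes and Samples Needed to Detect Low-pass Graph Signals under Partial Observations

Claude

*Autonomous unpublished manuscript*

**Abstract**—Methods that learn from partially observed graph signals usually presume that the signals are low-pass. This paper determines, up to constant factors, how much data is needed to test that presumption on an unknown graph. We observe $M$ stationary Gaussian signals on $n$ random nodes of a connected weighted graph with $N$ nodes. The filter is bounded with unit gain at frequency zero, and the noise level is known. The task is to tell an $\eta$-sharp low-pass filter from one that fails to attenuate a fixed fraction $\delta<\eta^2$ of the frequencies. We prove that this is possible, uniformly over graphs and filters, if and only if

$$\min\{n,\sqrt{nM}\}\gtrsim N^{1-1/k},\qquad k=\left\lceil\frac{\operatorname{arccosh}(\delta^{-1/2})}{\operatorname{arccosh}(1/\eta)}\right\rceil,$$

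provided that the ratio is not an integer. The converse follows from a general principle: well below this threshold, the data can determine no continuous feature of the distribution of squared frequency responses beyond its first $k-1$ moments.

*Index Terms*—graph signal processing, low-pass graph filter, partial observations, minimax detection.

## I. INTRODUCTION

Measurements on a large network rarely cover all of its nodes. Graph signal processing (GSP) methods can still infer communities [1] or edges [2] from such data if the signals are smooth, that is, if they come from a low-pass graph filter [3]. It is therefore useful to check this property from the data alone.

For full observations, He and Wai [4] and Zhang, He and Wai [5] gave tests based on the leading eigenvectors of the covariance. Nguyen and Wai [6] carried the $K$-means test of [5] over to partial observations. Their guarantee concerns a stochastic block model, and it assumes a covariance gap and a conjectured property of the bulk eigenvectors. They leave an explicit bound in the number of observed nodes as future work. These papers give no lower bounds, which raises the question: *how many nodes and samples does any detector need when the graph is arbitrary?*

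We answer this for alternatives that violate the low-pass property at a fixed fraction of the frequencies. For Gaussian signals and bounded, normalized filters on weighted graphs, the results are as follows.

- We find the minimax requirement on $(n,M)$ up to constants, outside a boundary set of parameters. The optimal sample size is of order $N^{2-2/k}/n$ when $n\gtrsim N^{1-1/k}$. With substantially fewer nodes, no sample size is enough.
- We show that the node requirement persists on connected bounded-degree graphs with a known filter of fixed order.
- For polynomially growing $n$ and $M$ with non-critical exponents, we identify every continuous feature of the distribution of squared responses that can be estimated consistently.

Our estimator combines the cycle statistics of Kong and Valiant [7], who estimate the $k$th spectral moment from about $N^{1-2/k}$ full samples, with the inverse-probability weights used for sampled matrices and graphs [8], [9]. The exponent $2-2/k$ also occurs in sketching Schatten norms [10]. For discrete data, it is known that matching moments yields collision lower bounds [11] and distributions with equal small marginals [12]. Those constructions do not apply directly to eigenvalues, which are not attached to nodes. Our main new tool, Lemma 4, is a matrix counterpart: two spectra with $r$ equal moments can be approximated by random matrices whose $r\times r$ principal submatrices have *exactly* the same law.

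Section II sets up the problem. Section III gives the detector and the main theorem, and Section IV gives the general converse. All proofs are in the appendix.

**Notations.** The spectral distribution of a symmetric matrix is the empirical distribution of its eigenvalues. We write $W_1$ for Wasserstein distance, TV for total variation distance, and $\|\cdot\|$ for the Euclidean or spectral norm. Constants $c,C$ may depend on fixed parameters, but never on $N,n,M$, the graph or the filter.

## II. PROBLEM STATEMENT

Let $G$ be a connected undirected graph on $N$ nodes with nonnegative weight matrix $\mathbf A$, where self-loops are allowed. Put $\mathbf D=\operatorname{diag}(\mathbf A\mathbf 1)$. The graph shift operator $\mathbf S$ is either $\mathbf L=\mathbf D-\mathbf A$ or $\mathbf L_{\rm norm}=\mathbf I-\mathbf D^{-1/2}\mathbf A\mathbf D^{-1/2}$. Its eigenvalues are $0=\lambda_1<\lambda_2\le\dots\le\lambda_N$. A polynomial $h$ of any order defines the filter $\mathcal H=h(\mathbf S)$ and the signals

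$$\mathbf y_s=\mathcal H\mathbf x_s+\mathbf w_s,\qquad s=1,\dots,M.\tag{1}$$

All signals are observed on the same set $O$ of $n$ nodes, which is chosen uniformly and independently of everything else. The detector knows $N$.

**H1.** The vectors $\mathbf x_s\sim\mathcal N(\mathbf 0,\mathbf I)$ and $\mathbf w_s\sim\mathcal N(\mathbf 0,\sigma^2\mathbf I)$ are all independent, and $\sigma\ge0$ is fixed and known.

**H2.** We have $h(0)=1$ and $h(\lambda_i)^2\le R$ for all $i$, where $R>1$ is fixed.

Diffusion and consensus filters satisfy $h(0)=1$, as do all filters in the experiments of [6].

**Definition 1** ([3], [6]). The filter is $K$-low-pass if its sharpness

$$\eta_K=\frac{\max_{i>K}|h(\lambda_i)|}{\min_{i\le K}|h(\lambda_i)|}$$

is less than one.

**Problem 1.** Fix $K\ge1$, $\eta\in(0,1)$ and $\delta\in(0,\eta^2)$. From the partial observations, decide between

- $\mathcal T_0$: the filter is $K$-low-pass with $\eta_K\le\eta$;
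- $\mathcal T_1$: $|h(\lambda_i)|\ge|h(0)|$ for at least $\delta N$ indices $i$.

The *risk* of a detector is the sum of its two worst-case error probabilities, taken over all graphs and filters that satisfy H2 and the respective hypothesis.

Once $\delta N>K$, no filter in $\mathcal T_1$ is $K$-low-pass. The alternative in [6] permits a single misplaced frequency but restricts the graph, so neither formulation contains the other.

## III. LOW-PASS DETECTION ON ARBITRARY GRAPHS

Let $\mathbf C=\mathcal H^2+\sigma^2\mathbf I$ be the full covariance, and put $\tau_j=\operatorname{tr}(\mathbf C^j)/N$. Let $P_j$ be the Chebyshev polynomial of degree $j$, so that $P_j(\cosh t)=\cosh(jt)$. Define

$$k=\min\{j:\ \delta P_j(1/\eta)^2>1\}.\tag{2}$$

Since $\delta<\eta^2$, we have $k\ge2$. The function $\psi(x)=P_k(\sqrt x/\eta)^2$ is a polynomial of degree $k$. Hence

$$\Psi:=\frac1N\sum_{i=1}^N\psi\big(h(\lambda_i)^2\big)=a_0+\sum_{j=1}^ka_j\tau_j,$$

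where the $a_j$ are the coefficients of $\psi(x-\sigma^2)$. This quantity separates the hypotheses on every graph:

$$\Psi\le1+K\psi(R)/N\ \text{ under }\mathcal T_0,\qquad \Psi\ge\delta P_k(1/\eta)^2>1\ \text{ under }\mathcal T_1.\tag{3}$$

To estimate $\tau_j$, suppose that a set $O'$ contains each node independently with probability $p$. Put

$$\widehat\tau_j=\frac1N\sum_{\mathbf i\in(O')^j}p^{-|\mathbf i|}\ \operatorname*{avg}_{\mathbf s}\ \prod_{t=1}^jy_{s_t}(i_t)\,y_{s_t}(i_{t+1}).\tag{4}$$

Here $i_{j+1}=i_1$, $|\mathbf i|$ counts the distinct entries of $\mathbf i$, and the average is over $j$-tuples of distinct sample indices.

> **Algorithm 1** Chebyshev Moment Detector
>
> 1. **Input:** the observations and $N,\eta,\delta,\sigma$.
> 2. Set $p=n/(2N)$ and draw $n'\sim\mathrm{Bin}(N,p)$. Keep a uniformly random subset $O'\subseteq O$ of size $\min\{n,n'\}$.
> 3. Compute $\widehat\Psi=a_0+\sum_{j=1}^ka_j\widehat\tau_j$ by (4).
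> 4. **Output:** $\mathcal T_0$ if $\widehat\Psi<\frac12\big(1+\delta P_k(1/\eta)^2\big)$, and $\mathcal T_1$ otherwise.

For fixed $k$, the running time is polynomial in $n$ and $M$.

### A. Performance Analysis and Optimality

The converse excludes the parameters at which $k$ jumps.

**H3.** The ratio $\operatorname{arccosh}(\delta^{-1/2})/\operatorname{arccosh}(1/\eta)$ is not an integer.

Under H3, $k$ is the ceiling of this ratio. Define $n_{\rm eff}=\min\{n,\sqrt{nM}\}$.

**Theorem 1.** *Assume H1–H3 and fix $\rho\in(0,1/2)$. There are $c,C>0$ such that, for all large $N$:*

*(a) if $n_{\rm eff}\ge CN^{1-1/k}$, Algorithm 1 has risk at most $\rho$;*

*(b) if $n_{\rm eff}\le cN^{1-1/k}$, every detector has risk at least $1-\rho$.*

The theorem contains two separate requirements. The first, $nM\gtrsim N^{2-2/k}$, counts scalar measurements, so halving the number of sensors doubles the number of samples. The second, $n\gtrsim N^{1-1/k}$, marks where this exchange stops. It is the size at which a random set begins to contain $k$ nodes from one bounded neighborhood. The table lists the orders for some parameters.

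| $\eta$ | $\delta$ | $k$ | Nodes $n$ | Samples $M$ |
|---|---|---|---|---|
| 0.5 | 0.1 | 2 | $N^{1/2}$ | $N/n$ |
| 0.5 | 0.01 | 3 | $N^{2/3}$ | $N^{4/3}/n$ |
| 0.9 | 0.01 | 7 | $N^{6/7}$ | $N^{12/7}/n$ |

A vanishing fraction of the nodes thus suffices on every graph. The margin $\delta$ is essential: for any fixed $\eta$ and $\alpha<1$, observing $N^\alpha$ nodes is insufficient once $\delta$ is small enough.

### B. Unknown Gain and Sparse Graphs

**Proposition 1.** *Under H1, a modified detector has risk at most $\rho$ for large $N$ in each of the following cases.*

*(a) We have $\mathbf S=\mathbf L$, $k\ge3$ and $n_{\rm eff}\ge CN^{1-1/k}$. The condition $h(0)=1$ in H2 is replaced by $h(0)^2\ge1/R$, with $h(0)$ unknown.*

*(b) H2 holds, the filter order and the number of neighbors of each node are bounded by constants, $n\ge CN^{1-1/k}$, and $M\ge C\log N$.*

Sparsity therefore reduces the number of samples. By the next theorem, it does not reduce the number of nodes once the bounds on degree and order are large enough constants.

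## IV. LIMITS OF PARTIAL OBSERVATIONS

### A. Indistinguishable Frequency Responses

Let $\mu_{\mathcal H}$ be the spectral distribution of $\mathcal H^2$.

**Theorem 2.** *Assume H1, and fix $K,r\ge1$ and $\epsilon>0$. Let $\mu_0,\mu_1$ be probability measures with compact supports in $(0,R)$ and the same first $r$ moments. In each case below there are, for large $N$, a filter $h(\lambda)=(1-4\lambda)^T$ and priors $\Pi_0,\Pi_1$ on connected graphs with $\mathbf L=\mathbf L_{\rm norm}$, such that H2 holds and*

$$\Pi_\iota\big(W_1(\mu_{\mathcal H},\mu_\iota)\le\epsilon\big)\to1\quad(\iota=0,1),\qquad \Pi_0\big(\eta_K^2\le\max\operatorname{supp}\mu_0+\epsilon\big)=1.\tag{5}$$

*(i) The order $T$ and the number of neighbors of each node are bounded. For every $M$, the two laws of the observations satisfy*

$$\mathrm{TV}\le Cn^{r+1}/N^r.$$

*(ii) The order is $T=O(N)$ and the graphs may be dense. If $M=o(N)$, then*

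$$\mathrm{TV}\le C(nM)^{(r+1)/2}/N^r+o(1).$$

*Both bounds hold even if $h$ and $O$ are revealed.*

At $n=N$, part (ii) shows that the exponent of [7] cannot be improved, even for bounded spectra.

### B. Application: Estimating Features of the Frequency Response

**Corollary 1.** *Assume H1 and H2. Let $n=\lceil N^\alpha\rceil$ and $M=\lceil N^\beta\rceil$, with $0<\alpha\le1$ and $\beta>0$. Suppose that $\gamma=\min\{\alpha,(\alpha+\beta)/2\}<1$ and that $1/(1-\gamma)$ is not an integer. Let $F$ be a weakly continuous real function of probability measures on $[0,R]$. Then $F(\mu_{\mathcal H})$ has a uniformly consistent estimator if and only if $F$ depends only on the first $\lfloor1/(1-\gamma)\rfloor$ moments.*

**Conclusions.** Under H1–H3, one integer computed from $\eta$ and $\delta$ fixes both the node and the sample complexity of Problem 1. The hard instances are weighted graphs. We have not determined whether the same exponents hold for unweighted graphs, or what happens at the parameters excluded by H3.

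## APPENDIX: PROOFS OF THE MAIN RESULTS

**Additional Notations.** For $\mu_0,\mu_1$ as in Theorem 2, let $2\kappa$ be the smallest point of their supports, and let $R_\iota=\max\operatorname{supp}\mu_\iota<R$. Let $\nu_\iota$ be the translate of $\mu_\iota$ by $-\kappa$. Then $\nu_0,\nu_1$ also share their first $r$ moments. We take $\epsilon$ small, and the constant in $O(\epsilon)$ depends only on $R$. For an index set $\mathcal J$, we write $\mathbf B_{\mathcal J}$ for the principal submatrix of $\mathbf B$.

### Proof of Theorem 1

(a) Put $\Lambda=n_{\rm eff}/N^{1-1/k}$, and let $\Lambda$ be large. Then $M\ge n_{\rm eff}^2/N\ge\Lambda^2\ge k$, so (4) is defined. The set $O'$ can be coupled to an independent sample with inclusion probability $p$, with failure probability $\mathbb P(n'>n)\le2/n$. For that sample, Lemma 1 gives

$$\operatorname{Var}\widehat\tau_j\le C(\Lambda^{-j}+\Lambda^{-2j}),\qquad j\le k.$$

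By (3) and Chebyshev's inequality, the risk is at most $C/\Lambda+4/n$.

(b) Let $r=k-1$. By H3, $\delta P_r(1/\eta)^2<1$. Let $x_0>\dots>x_r$ be the points of $[0,\eta^2]$ at which $P_r(2x_j/\eta^2-1)=(-1)^j$. Lagrange interpolation gives

$$f(1)=\sum_{j=0}^r\ell_jf(x_j)\quad\text{whenever }\deg f\le r,\tag{6}$$

where $\ell_j$ has sign $(-1)^j$. Applying (6) to $f=1$ and to $f(x)=P_r(2x/\eta^2-1)$ yields

$$Z:=\sum_{j\text{ even}}\ell_j=\frac{1+P_r(2/\eta^2-1)}2=P_r(1/\eta)^2.$$

Let $\mu_0$ put mass $\ell_j/Z$ on each $x_j$ with $j$ even. Let $\mu_1$ put mass $|\ell_j|/Z$ on each $x_j$ with $j$ odd, and mass $1/Z>\delta$ on the point $1$. By (6), these are probability measures with the same first $r$ moments.

The Lagrange weights are continuous in the points. We may therefore move all $x_j$ slightly into $(0,\eta^2)$ and replace $1$ by some $x^*\in(1,R)$, keeping $\mu_1(\{x^*\})>\delta$. Apply Theorem 2 with $\epsilon$ small. By (5), $\Pi_0$ is supported on $\mathcal T_0$. Under $\Pi_1$, with probability tending to one,

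$$\mu_{\mathcal H}([1,R])\ge\mu_1(\{x^*\})-\epsilon/(x^*-1)\ge\delta,$$

so $\mathcal T_1$ holds. Every detector thus has risk at least $1-\mathrm{TV}-o(1)$.

If $n\le M$, use case (i). Otherwise $M\le n_{\rm eff}=o(N)$, and we use case (ii). In both cases $\mathrm{TV}\le C\Lambda^k+o(1)$, which proves the claim. ∎

### Proof of Theorem 2

Apply Lemma 2 with $q=\lceil1/\epsilon\rceil$ and independent blocks $\mathbf B_a$, chosen as follows.

- For (i), take $m$ and the block laws from Lemma 4, with $N_c=\lfloor N/(mq)\rfloor$.
- For (ii), take $N_c=K$, $m=\lfloor N/(Kq)\rfloor$, and the block laws from Lemma 5.

The blocks supply a fraction $1-1/q-o(1)$ of the frequencies. Their spectral properties, with the law of large numbers in case (i), give (5) with $O(\epsilon)$ in place of $\epsilon$. Rescaling $\epsilon$ gives (5).

Now condition on $O$. Let $\mathcal J_a$ be the set of indices $i$ for which some node $(i,t)$ of cell $a$ is observed. By (8), the observed covariance depends on the blocks only through the matrices $(\mathbf B_a)_{\mathcal J_a}$.

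In case (i), the two conditional laws therefore coincide unless some cell contains $r+1$ observed nodes. That event has probability at most

$$N_c\binom{2mq}{r+1}(n/N)^{r+1}\le Cn^{r+1}/N^r.$$

In case (ii), a Gaussian vector with covariance $\mathbf B_a\otimes\boldsymbol\Gamma$ is obtained by centering $q$ independent $\mathcal N(\mathbf 0,\mathbf B_a)$ vectors at their average. The observations can thus be simulated from $qM$ samples of $\mathcal N(\mathbf 0,(\mathbf B_a)_{\mathcal J_a})$ for each $a$, together with independent noise of covariance $\mathbf F+\sigma^2\mathbf I$. Summing the bound of Lemma 5 over the $K$ blocks finishes the proof. ∎

### Proof of Corollary 1

Let $r=\lfloor1/(1-\gamma)\rfloor$, so that $1-1/r<\gamma<1-1/(r+1)$. By Lemma 1, the first $r$ moments of $\mu_{\mathcal H}$ are estimated uniformly consistently. If $F$ depends only on them, then it is a uniformly continuous function on the compact set of moment vectors. Projecting the estimate onto this set and evaluating $F$ gives a uniformly consistent estimator.

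Otherwise, $F(\mu_0)\ne F(\mu_1)$ for two measures with the same first $r$ moments. A common affine contraction close to the identity moves their supports into $(0,R)$ and preserves both properties. Apply Theorem 2 with small $\epsilon$, choosing the case as in the proof of Theorem 1. Then $\mathrm{TV}\to0$, while the values of $F(\mu_{\mathcal H})$ under the two priors are separated with probability tending to one. ∎

### Proof of Proposition 1

(a) Let $\xi_i$ indicate that $i\in O'$. Put $\Omega_{ii}=\xi_i/p$, and $\Omega_{ij}=\xi_i\xi_j/p^2$ for $i\ne j$. Since $\mathbf L\mathbf 1=\mathbf 0$, the statistic

$$\widehat g=\frac1{NM}\sum_s\mathbf y_s^\top\boldsymbol\Omega\mathbf y_s-\sigma^2$$

is unbiased for $g=h(0)^2$. Its expected variance given $O'$ is at most

$$\frac{2\|\mathbf C\|^2\,\mathbb E\|\boldsymbol\Omega\|_F^2}{N^2M}\le\frac C{Mp^2}.$$

With $z_i=\xi_i/p-1$, its conditional mean minus $g$ is

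$$\frac1N\sum_iz_i\big(2(\mathbf C\mathbf 1)_i-C_{ii}\big)+\frac1N\sum_{i\ne j}z_iz_jC_{ij},$$

which has variance at most $C/(Np^2)$.

For $k\ge3$, we have $4Mp^2\ge\Lambda^3$ and $4Np^2\ge\Lambda^2$. The quantity $N^{-1}\operatorname{tr}\psi((\mathbf C-\sigma^2\mathbf I)/g)$ separates the hypotheses as in (3), with $R^2$ in place of $R$. It is locally Lipschitz in $(g,\tau_1,\dots,\tau_k)$, so substituting the estimates proves the claim.

(b) Each row of $\mathbf C$ now has a bounded number of nonzero entries. Fix a small $t>0$. If $M\ge Ct^{-2}\log N$, Bernstein's inequality shows that all sample covariances are within $t$ of their means with probability $1-o(1)$.

Set the sample covariances of magnitude at most $t$ to zero. On this event, the result is supported within the support of $\mathbf C$ and has entrywise error at most $2t$. Use it in place of $\mathbf C$ in the statistic $\bar\tau_j$ of Lemma 1. The change is at most $CtN^{-1}\sum p^{-|\mathbf i|}$, summed over the closed $j$-walks in $O'$ along the support of $\mathbf C$. This bound has expectation $O(t)$. Markov's inequality, Lemma 1 and (3) finish the proof. ∎

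### Technical Lemmas

**Lemma 1.** *Assume H1 and $\|\mathcal H\|^2\le R$. Let $O'$ contain each node independently with probability $p$, and let $1\le j\le M$ be fixed. Then $\mathbb E\widehat\tau_j=\tau_j$ and*

$$\operatorname{Var}\widehat\tau_j\le Cp^{-j}\big(N^{-1}+N^{j-2}M^{-j}\big).$$

*The statistic $\bar\tau_j=N^{-1}\sum_{\mathbf i\in(O')^j}p^{-|\mathbf i|}\prod_tC_{i_ti_{t+1}}$ is also unbiased, with variance at most $Cp^{-j}/N$.*

*Proof.* Unbiasedness follows because distinct samples are independent. Let $Y(\mathbf i)$ be the average in (4), and let $v(\mathbf i,\mathbf i')\le j$ count the nodes common to two tuples. Then

$$\mathbb E\widehat\tau_j^2=N^{-2}\sum_{\mathbf i,\mathbf i'\in[N]^j}p^{-v(\mathbf i,\mathbf i')}\,\mathbb E[Y(\mathbf i)Y(\mathbf i')].\tag{7}$$

View the $2j$ index positions as two cycles, with one sample on each edge. A sample shared by the cycles has three Wick pairings. One keeps its two edges. Each of the other two replaces them by two edges crossing between the cycles.

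Thus $\mathbb E[Y(\mathbf i)Y(\mathbf i')]$ is a sum of boundedly many products of entries of $\mathbf C$ along 2-regular multigraphs. The original pair of cycles has coefficient one. A term with $a\ge1$ replacements has coefficient

$$\frac1{M(M-1)\cdots(M-a+1)}\le CM^{-a},$$

which is the probability of the $a$ required sample coincidences. Its multigraph has at most $a$ components, because each component contains a positive even number of the $2a$ crossing edges.

By Möbius inversion on partitions of the positions, $p^{-v}-1$ is a linear combination of indicators that the indices are constant on each block of a partition. The coefficients are $O(p^{-j})$. They vanish unless some block meets both cycles, since otherwise $p^{-v}-1$ is zero on every refinement of the partition.

Identifying positions keeps all degrees even and cannot increase the number of components, so Lemma 6 applies to every term. After subtracting $\tau_j^2$ from (7), we obtain

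$$\operatorname{Var}\widehat\tau_j\le Cp^{-j}N^{-2}\Big(N+\sum_{a=1}^j(N/M)^a\Big).$$

This gives the first bound. For $\bar\tau_j$, the terms with $a\ge1$ are absent. ∎

The next lemma turns arbitrary covariance blocks into a graph.

**Lemma 2.** *Fix $q\ge2$ and put $\boldsymbol\Gamma=\mathbf I_q-\mathbf 1\mathbf 1^\top/q$. Suppose that $N_c\ge K$ and $0\le N-N_cmq\le mq$. There are a partition of the nodes into $N_c$ cells of size at most $2mq$, an order $T=O(m)$, and a matrix $\mathbf F\succeq0$ with the following property.*

*For any symmetric $m\times m$ matrices $\mathbf B_1,\dots,\mathbf B_{N_c}$ with spectra in $[\kappa/2,R]$, there is a connected graph with $O(m)$ neighbors per node and $\mathbf L=\mathbf L_{\rm norm}$, on which $h(\lambda)=(1-4\lambda)^T$ gives*

$$\mathcal H^2=\mathbf F+\bigoplus_a\mathbf B_a\otimes\boldsymbol\Gamma.\tag{8}$$

*Here the $a$th summand acts on $mq$ nodes $(i,t)$ of cell $a$. The squared responses consist of $K$ values in $[1-\epsilon,1]$ at the lowest frequencies, the eigenvalues of each $\mathbf B_a$ repeated $q-1$ times, and further values that are at most $\kappa$.*

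*Proof.* Put $s=mq$. Form $N_c$ cells of size $s$ and add the remaining nodes to one cell. Divide the cells into $K$ nearly equal groups. Place a bounded-degree expander on the cells of each group that has more than one cell. Join all nodes of adjacent cells by edges of weight $c/s$. Link the groups in a chain through $K-1$ further pairs of cells, using a smaller weight to be chosen.

For small $c$, the weight from any node to other cells is at most $1/8$, and it is constant on each cell. Add a uniform clique to each cell so that the Laplacian $\mathbf L_0$ equals $1/2$ on the space $\mathcal Z_a$ of zero-sum vectors supported on cell $a$. The clique weights are at least $3/(16s)$.

The cell-constant vectors form the complementary invariant space. By Rayleigh quotients, its eigenvalues are at most $1/4$, and all but the lowest $K$ exceed a constant $c_0\in(0,1/4)$. The lowest $K$ tend to zero with the chain weight.

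Let $\widetilde{\mathbf B}_a$ act as $\mathbf B_a\otimes\mathbf I$ on $\mathbb R^m\otimes\mathbf 1^\perp\subseteq\mathcal Z_a$, and as $\kappa$ on its orthogonal complement in $\mathcal Z_a$. Put

$$\phi(x)=\tfrac14\big(1+x^{1/(2T)}\big),\qquad\text{so that}\quad h(\phi(x))^2=x.$$

Define $\mathbf L$ to be $\mathbf L_0$ on cell-constant vectors and $\phi(\widetilde{\mathbf B}_a)$ on $\mathcal Z_a$. The difference $\mathbf L-\mathbf L_0$ is supported within cells, has zero row sums, and has norm $O(1/T)$.

Take $T$ to be a large multiple of $s$. Then all clique weights remain positive, $\|\mathbf L\|\le1$, and $(1-4c_0)^{2T}\le\kappa$. Next choose the chain weight so that $\lambda_K<c_0$ and $h(\lambda_K)^2\ge1-\epsilon$.

The matrix $\mathbf A=\mathbf I-\mathbf L$ is nonnegative with unit row sums, so $\mathbf L=\mathbf L_{\rm norm}$. Equation (8) and the list of responses follow from the definition of $\mathbf L$. ∎

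The node lower bound rests on the fact that the first $r$ power traces of an $r\times r$ matrix determine all the others.

**Lemma 3.** *For every $\ell\ge1$ there are $b\ge r$ and random diagonal $b\times b$ matrices $\boldsymbol\Theta^0,\boldsymbol\Theta^1$ with the following properties.*

*(a) The entries of $\boldsymbol\Theta^\iota$ lie in $[0,R_\iota-\kappa]$, and its spectral distribution is always within $O(\epsilon)$ of $\nu_\iota$ in $W_1$.*

*(b) For any $d\ge b$, pad $\boldsymbol\Theta^\iota$ with zeros to size $d$. Let $\mathbf Q$ be an independent uniformly random $d\times r$ matrix with orthonormal columns. Then the entries of $\mathbf Q^\top\boldsymbol\Theta^0\mathbf Q$ and of $\mathbf Q^\top\boldsymbol\Theta^1\mathbf Q$ have the same joint moments up to order $\ell$.*

*Proof.* First replace $\mathbf Q$ by a standard Gaussian matrix $\mathbf G$. For fixed $\boldsymbol\Theta$ and a small symmetric $r\times r$ matrix $\mathbf Z$,

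$$\mathbb E\,e^{\operatorname{tr}(\mathbf Z\mathbf G^\top\boldsymbol\Theta\mathbf G)}=\exp\Big(\sum_{j\ge1}\frac{2^{j-1}}j\,t_jz_j\Big),\qquad t_j=\frac{\operatorname{tr}\boldsymbol\Theta^j}b,\quad z_j=b\operatorname{tr}\mathbf Z^j.\tag{9}$$

For $j>r$, Newton's identities express $\operatorname{tr}\mathbf Z^j$ as a polynomial in $\operatorname{tr}\mathbf Z,\dots,\operatorname{tr}\mathbf Z^r$. By homogeneity, each monomial has at least two factors. Hence $z_j$ is a polynomial in $z_1,\dots,z_r$ with coefficients $O(1/b)$.

Let $\mathcal A=\{\alpha\in\mathbb Z_{\ge0}^r:\sum_jj\alpha_j\le\ell\}$. For $\|\boldsymbol\Theta\|\le R$, the terms of degree at most $\ell$ in $\mathbf Z$ in (9) therefore take the form

$$\sum_{\alpha\in\mathcal A}c_\alpha(\boldsymbol\Theta)z^\alpha,\qquad c_\alpha(\boldsymbol\Theta)=g_\alpha t^\alpha+O(1/b),\qquad c_{\mathbf 0}=1,\tag{10}$$

with constants $g_\alpha>0$.

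Consider the pairs $(1-\epsilon)\nu_\iota+\epsilon\omega$, where $\omega$ is uniform on $r$ points of $(0,\kappa)$. The two members of a pair share a vector $t\in\mathbb R^r$ of first moments. These vectors fill a set with nonempty interior, since the Jacobian in the $r$ points is a nonzero multiple of a Vandermonde determinant. Distinct monomials are linearly independent on an open set. We can thus choose $|\mathcal A|$ pairs, indexed by $u$, for which the matrix $[g_\alpha(t^{(u)})^\alpha]_{\alpha,u}$ is invertible.

Discretize these measures by $b$ quantiles to obtain diagonal matrices $\boldsymbol\Theta^{\iota,u}$. They satisfy (a) for large $b$. By (10), the two matrices $\mathbf M_\iota=[c_\alpha(\boldsymbol\Theta^{\iota,u})]_{\alpha,u}$ converge to the same invertible limit as $b\to\infty$.

Let $\mathbf p_0$ be the uniform probability vector and put $\mathbf p_1=\mathbf M_1^{-1}\mathbf M_0\mathbf p_0$. Then $\mathbf p_1\to\mathbf p_0$, so $\mathbf p_1$ is positive for large $b$. The row $\alpha=\mathbf 0$ shows that its entries sum to one. Drawing $u$ from $\mathbf p_\iota$ defines $\boldsymbol\Theta^\iota$, and proves (b) with $\mathbf G$ in place of $\mathbf Q$.

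It remains to pass to $\mathbf Q$. For $l\le\ell$, put

$$f(\mathbf Z)=\mathbb E\big(\operatorname{tr}\mathbf Z\mathbf Q^\top\boldsymbol\Theta^0\mathbf Q\big)^l-\mathbb E\big(\operatorname{tr}\mathbf Z\mathbf Q^\top\boldsymbol\Theta^1\mathbf Q\big)^l.$$

This polynomial depends only on the eigenvalues of $\mathbf Z$. Write $\mathbf G=\mathbf Q\mathbf W^{1/2}$, where $\mathbf W=\mathbf G^\top\mathbf G$ is independent of $\mathbf Q$. For $\mathbf Z\succ0$, the Gaussian case gives

$$0=\mathbb Ef(\mathbf W^{1/2}\mathbf Z\mathbf W^{1/2})=\mathbb Ef(\mathbf Z^{1/2}\mathbf W\mathbf Z^{1/2}).$$

By the Wishart density, this says that

$$\int_{\mathbf X\succ0}f(\mathbf X)\det(\mathbf X)^{(d-r-1)/2}e^{-\operatorname{tr}(\mathbf Z^{-1}\mathbf X)/2}\,d\mathbf X=0\quad\text{for all }\mathbf Z\succ0.$$

Uniqueness of the Laplace transform gives $f=0$, which proves (b). ∎

**Lemma 4.** *There are $m$ and laws $\pi_0,\pi_1$ on symmetric $m\times m$ matrices such that:*

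*(a) for each $|\mathcal J|\le r$, the matrix $\mathbf B_{\mathcal J}$ has the same law under $\pi_0$ and $\pi_1$;*

*(b) under $\pi_\iota$, the spectrum always lies in $[\kappa/2,R_\iota+O(\epsilon)]$;*

*(c) under $\pi_\iota$, with probability at least $1-\epsilon$, the spectral distribution is within $O(\epsilon)$ of $\mu_\iota$ in $W_1$.*

*Proof.* Apply Lemma 3 with $\ell=3r+5$ and fix the resulting $b$. The constants below do not depend on $m$, which will be large.

*Step 1: approximate equality.* Let $m'=\lfloor(1-\epsilon)m/b\rfloor$. Let $\mathbf U_1,\dots,\mathbf U_{m'}$ be disjoint blocks of $b$ columns of a Haar orthogonal $m\times m$ matrix. Put

$$\mathbf B^\iota=\kappa\mathbf I+\sum_{t=1}^{m'}\mathbf U_t\boldsymbol\Theta^\iota_t\mathbf U_t^\top+m^{-2/3}\mathbf W.$$

Here the $\boldsymbol\Theta_t^\iota$ are independent copies of $\boldsymbol\Theta^\iota$. The matrix $\mathbf W$ is symmetric, with independent standard Gaussian entries on and above the diagonal.

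Fix $|\mathcal J|=r$. Following Lindeberg's method, replace $\boldsymbol\Theta_t^0$ by $\boldsymbol\Theta_t^1$ one index at a time. Given all other pairs $(\mathbf U_{t'},\boldsymbol\Theta_{t'})$, the frame $\mathbf U_t$ is uniform in a subspace of dimension $d\ge\epsilon m$.

Take the rows $\mathcal J$ of an orthonormal basis of this subspace. Their polar decomposition shows that the contribution of the $t$th term to $\mathbf B_{\mathcal J}$ has the law of

$$\mathbf X_\iota=\mathbf E^\top\mathbf Q^\top\boldsymbol\Theta^\iota\mathbf Q\mathbf E,$$

for a fixed $r\times r$ matrix with $\|\mathbf E\|\le1$. By Lemma 3, $\mathbf X_0$ and $\mathbf X_1$ have equal moments up to order $\ell$. Also $\|\mathbf X_\iota\|\le R\sum_{i\le b,\,j\le r}Q_{ij}^2$, so $\mathbb E\|\mathbf X_\iota\|^{\ell+1}=O(m^{-\ell-1})$.

Let $\varphi$ be the density of $m^{-2/3}\mathbf W_{\mathcal J}$. Its derivatives of order $\ell+1$ have $L^1$ norm $O(m^{2(\ell+1)/3})$. Taylor's formula therefore gives

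$$\big\|\mathbb E\varphi(\cdot-\mathbf X_0)-\mathbb E\varphi(\cdot-\mathbf X_1)\big\|_{L^1}=O(m^{-(\ell+1)/3})=O(m^{-r-2}).$$

Summing over the replacements, and taking marginals for smaller sets, we get

$$\mathrm{TV}(\mathbf B^0_{\mathcal J},\mathbf B^1_{\mathcal J})=O(m^{-r-1})\quad\text{for all }|\mathcal J|\le r.\tag{11}$$

*Step 2: conditioning.* Let $\mathbf B'$ denote $\mathbf B^\iota$ without its Gaussian term. Condition on the event that $\|m^{-2/3}\mathbf W\|\le\epsilon$ and that every entry of $\mathbf B'-(\operatorname{tr}\mathbf B'/m)\mathbf I$ has magnitude at most $\epsilon/r$. By the Gaussian norm bound and concentration on the sphere [13], this event fails with probability exponentially small in $m$. Thus (11) also holds for the conditioned laws, which we call $\pi_0',\pi_1'$.

By Weyl's inequality, these laws satisfy (b), and they satisfy (c) with probability one. The measures $\mu_0,\mu_1$ have a common mean, which is at most $\min\{R_0,R_1\}$. Under both laws, every principal submatrix of order at most $r$ therefore has its spectrum in

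$$[\kappa/2,\ \min\{R_0,R_1\}+O(\epsilon)].\tag{12}$$

*Step 3: exact equality.* We remove the remaining error by a small mixture, in the spirit of [14]. Let $\mathbf B^{[\mathcal J]}$ agree with $\mathbf B$ on $\mathcal J\times\mathcal J$ and with $\kappa\mathbf I$ elsewhere. Let $\pi_\iota^{[\mathcal J]}$ be its law under $\pi_\iota'$. Define the signed measure

$$\Xi=\sum_{|\mathcal J|\le r}\ \sum_{\mathcal J'\subseteq\mathcal J}(-1)^{|\mathcal J\setminus\mathcal J'|}\big(\pi_0^{[\mathcal J']}-\pi_1^{[\mathcal J']}\big).$$

It has total mass zero. It has $O(m^r)$ terms, so by (11) its positive and negative parts $\Xi_+,\Xi_-$ have a common mass $\zeta=O(1/m)$. Both are carried by matrices with spectrum in (12).

Fix $|\mathcal K|\le r$. The marginal of $\pi_\iota^{[\mathcal J']}$ on $\mathcal K\times\mathcal K$ depends only on $\mathcal J'\cap\mathcal K$. The inner sum therefore has zero marginal unless $\mathcal J\subseteq\mathcal K$. Inclusion–exclusion over these $\mathcal J$ shows that $\Xi$ and $\pi_0'-\pi_1'$ have the same marginal. Consequently,

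$$\pi_0=\frac{\pi_0'+\Xi_-}{1+\zeta},\qquad\pi_1=\frac{\pi_1'+\Xi_+}{1+\zeta}$$

satisfy (a) and (b). They satisfy (c) once $m$ is large. ∎

**Lemma 5.** *Let $m'=\lfloor(1-\epsilon)m\rfloor$ and*

$$\mathbf B^\iota=\kappa\mathbf I+\sum_{t\le m'}\theta_t\mathbf u_t\mathbf u_t^\top,$$

*where the $\theta_t$ are independent with law $\nu_\iota$ and the $\mathbf u_t$ form an independent Haar frame in $\mathbb R^m$. The spectrum lies in $[\kappa,R_\iota]$. With probability tending to one as $m\to\infty$, the spectral distribution is within $O(\epsilon)$ of $\mu_\iota$ in $W_1$.*

*If $|\mathcal J|\le n$ and $M=o(m)$, the two mixture laws of $M$ samples from $\mathcal N(\mathbf 0,\mathbf B^\iota_{\mathcal J})$ satisfy*

$$\mathrm{TV}\le Cm\,(nM/m^2)^{(r+1)/2}+o(1).$$

*Proof.* The spectral claims follow from the definition and the law of large numbers. The data matrix has the law of

$$\sqrt\kappa\,\mathbf W+\sum_t\sqrt{\theta_t}\,(\mathbf u_t)_{\mathcal J}\,\mathbf g_t^\top,$$

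where $\mathbf W\in\mathbb R^{|\mathcal J|\times M}$ and the $\mathbf g_t\in\mathbb R^M$ are standard Gaussian.

Change the law of one $\theta_t$ at a time, conditioning on all other triples $(\theta_{t'},\mathbf u_{t'},\mathbf g_{t'})$. It suffices to compare the laws of

$$\mathbf W+\sqrt{\theta/\kappa}\,\mathbf u_{\mathcal J}\mathbf g^\top$$

for $\theta\sim\nu_0$ and $\theta\sim\nu_1$. Here $\mathbf u$ is uniform on the unit sphere of a subspace of dimension $d\ge\epsilon m$.

Put $c_1=\kappa^2/(2R^2)$ and $\mathcal E=\{\|\mathbf g\|^2\le c_1d\}$. Then $\mathbb P(\mathcal E^c)\le2^{M/2}e^{-c_1d/4}\le e^{-cm}$. Restrict both laws to $\mathcal E$, and let $f$ be the difference of their densities with respect to the law of $\mathbf W$.

We use the standard second-moment identity for Gaussian mixtures [15]: the likelihood ratios of two shifts $\mathbf X,\mathbf X'$ have inner product $e^{\langle\mathbf X,\mathbf X'\rangle}$. Expand the exponential. The odd terms vanish by symmetry, so

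$$\mathbb Ef^2=\sum_{j\ge0}\frac{\Delta_j^2}{(2j)!}\ \mathbb E\langle\mathbf u_{\mathcal J},\mathbf u'_{\mathcal J}\rangle^{2j}\ \mathbb E\big[\mathbb 1_{\mathcal E}\mathbb 1_{\mathcal E'}\langle\mathbf g,\mathbf g'\rangle^{2j}\big].$$

Primes denote independent copies, and $\Delta_j=\int(\theta/\kappa)^j\,d(\nu_0-\nu_1)$. We have $\Delta_j=0$ for $j\le r$, and $|\Delta_j|\le(R/\kappa)^j$ for all $j$.

For any fixed $\mathbf v$, we have $\mathbb E\langle\mathbf v,\mathbf u\rangle^{2j}\le(2j-1)!!\,\|\mathbf v\|^{2j}d^{-j}$. Minkowski's inequality then gives $\mathbb E\|\mathbf u_{\mathcal J}\|^{2r+2}\le C(n/d)^{r+1}$. Since $\|\mathbf u_{\mathcal J}\|\le1$, for $j\ge r+1$ we obtain

$$\mathbb E\langle\mathbf u_{\mathcal J},\mathbf u'_{\mathcal J}\rangle^{2j}\le C(2j-1)!!\,d^{-j}(n/d)^{r+1}.$$

Similarly,

$$\mathbb E\big[\mathbb 1_{\mathcal E}\langle\mathbf g,\mathbf g'\rangle^{2j}\big]\le C(2j-1)!!\,(c_1d)^{j-r-1}M^{r+1}.$$

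In both bounds $C$ is independent of $j$. Using $((2j-1)!!)^2\le(2j)!$, we conclude that

$$\mathbb Ef^2\le C(nM/d^2)^{r+1}\sum_{j>r}2^{-j}.$$

Each replacement thus costs at most $C(nM/m^2)^{(r+1)/2}+e^{-cm}$ in total variation, and there are at most $m$ replacements. ∎

The last lemma is a special case of the theorem of Mingo and Speicher, since a multigraph with even degrees has no bridge.

**Lemma 6** ([16]). *Let $(V,E)$ be a multigraph, with loops allowed, that has $a$ connected components and only even degrees. For every symmetric $N\times N$ matrix $\mathbf C$,*

$$\Big|\sum_{i:V\to[N]}\ \prod_{\{u,v\}\in E}C_{i(u)i(v)}\Big|\le N^a\|\mathbf C\|^{|E|}.$$
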